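# Private Bayesian Persuasion of Two Receivers with Quadratic Cost Measures Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender observes a state with finite support and sends private signals to two receivers, each of whom forms the mean-square-error estimate of the state. The sender's cost is a quadratic form in the state and the two estimates. For one receiver, Sayin and Başar reduced this problem to a completely positive program, and they asked about its hardness and its extension to several receivers. We show that a second receiver makes the exact problem undecidable. There are a fixed finite state space and a fixed quadratic cost for which no algorithm can tell, given a rational prior, whether the sender's minimum cost is zero. We also determine the complexity of approximation. When the game is part of the input and the cost is normalized, approximation within additive error $1/N$ is PSPACE-complete for $N$ in unary and EXPTIME-complete for $N$ in binary. For one receiver both problems are NP-complete. Finally, for every prior with at least two states, the attainable second moments of the two posterior beliefs do not form a semialgebraic set. Hence no completely positive or semi-definite program of finite size describes them.

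## I. Introduction

A sensor that reports to several estimators can shape what each of them believes, and also how their beliefs are correlated. When it commits to its reporting rule in advance, it faces a Bayesian persuasion problem in the sense of Kamenica and Gentzkow [1]. In communication and control, the receivers are usually least-squares estimators and the sender's cost is usually quadratic.

With one receiver, the quadratic structure leads to finite-dimensional convex programs. In [2], Tamura has solved the Gaussian case through a semi-definite program (SDP). In [3], Sayin and Başar have treated arbitrary priors with finite support. They have shown that the second-moment matrices of the posterior belief are exactly the completely positive matrices whose row sums equal the prior. Among their open directions are the hardness of the signaling problem and its generalization to multiple receivers. A public signal brings nothing new, so the first new case is that of two receivers with private signals. The cost there still depends on the signaling rule only through a finite matrix of second moments, which suggests looking for a larger conic program.

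Joint distributions of several posterior beliefs have been studied under the names of coherent distributions [4], [5] and feasible joint beliefs [6]. Their extreme points can have infinite support [6] and can even be non-atomic [7]. In [9], Arieli, Babichenko, and Sandomirskiy have written the sender's problem as a pair of infinite-dimensional linear programs (LPs), and have suggested that the dual variables admit no simple parametric form. Quadratic objectives, on the other hand, have supplied several of the cases solved in closed form [6], [8].

On the computational side, two receivers with explicitly listed finite action sets lead to an LP of polynomial size [10]. The hardness results in [11] and [12] rely, respectively, on exponentially many states and on a growing number of receivers. None of these works determines the complexity of persuading two least-squares receivers over an explicit state space.

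In this paper, we settle that question at the three levels of accuracy shown in Table I. The undecidability holds for a single game in which only the prior varies. We also show that the characterization in [3] has no semialgebraic counterpart for two receivers, even when the state is binary.

**Table I.** Complexity of the sender's problem with a finite state space and a normalized quadratic cost.

| Additive accuracy | One receiver | Two receivers, private signals |
|---|---|---|
| $1/N$, $N$ in unary | NP-complete | **PSPACE-complete** |
| $1/N$, $N$ in binary | NP-complete | **EXPTIME-complete** |
| Exact | Decidable | **Undecidable** |

The main step is an embedding. We take an LP that may have infinitely many variables but whose matrix is described by finitely many rotations and reflections. We turn it into a persuasion problem with finitely many states. One receiver is told a column of the LP and the other is told a row. The index of that column or row is stored in the receiver's estimate, and a quadratic cost forces Bayes' rule to express the equations of the LP.

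The embedding is combined with known tools and ideas:

- Chains of overlapping private information go back to Rubinstein's electronic mail game [13].
- Deriving the undecidability of coefficient positivity from Hilbert's tenth problem [14] is classical [15]. Hatami and Norine [16] have used that problem for linear inequalities between graph densities.
- Our lower bounds for approximation start from interactive proofs [17] and no-signaling proofs [18]. The latter have been applied to LPs in [19].
- Our polynomial-space algorithm uses multiplicative weights [21], in the spirit of Ito's treatment of no-signaling games [20].

Section II defines the problem. Section III states the theorems, gives the embedding, and derives the complexity results. Section IV discusses the consequences for existing formulations. Section V presents an explicit example that proves the non-semialgebraicity, and Section VI concludes. Four appendices contain the proofs of the propositions.

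*Notation.* Bold letters are random variables, and a prime denotes transposition. We write $x[l]$ for the $l$th entry of $x$ and $e_l$ for the $l$th standard basis vector. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell^1$ norm of a vector or of a function on a countable set. We let $\mathbb N=\{0,1,\dots\}$.

## II. Problem Formulation

A sender observes a state $\mathbf z$ with finite support $\mathcal Z\subset\mathbb R^m$ and prior $p_o$, where $n=|\mathcal Z|$. He commits to a signaling rule $\pi$, which assigns to each state a distribution over pairs of signals $(\mathbf s_1,\mathbf s_2)$. The signal spaces are arbitrary measurable spaces of his choice. Receiver $r\in\{1,2\}$ observes only $\mathbf s_r$ and minimizes her mean-square error, so her estimate is $\hat{\mathbf z}_r=\mathbb E\{\mathbf z\mid\mathbf s_r\}$. The sender's cost is

$$
c_S(\pi)=\mathbb E\{\mathbf w'Q\mathbf w\},\qquad \mathbf w:=(\mathbf z,\hat{\mathbf z}_1,\hat{\mathbf z}_2)\in\mathbb R^{3m}, \tag{1}
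$$

and $\operatorname{val}(Q,p_o):=\inf_\pi c_S(\pi)$. Deleting the second receiver gives the model of [3].

*Example (Deception).* A fusion center combines the two estimates linearly, and the sender wants the result to track a target $C_0\mathbf z$. His cost is $\mathbb E\{\|C_0\mathbf z-C_1\hat{\mathbf z}_1-C_2\hat{\mathbf z}_2\|^2\}$. □

*Example (Polarization).* A sender who wants the receivers to disagree has the cost $-\mathbb E\{\|\hat{\mathbf z}_1-\hat{\mathbf z}_2\|^2\}$. □

Every state vector is a linear image of the indicator vector of the state. We may therefore work in *belief form*, where $\mathcal Z=\{e_1,\dots,e_n\}$ and $\hat{\mathbf z}_r$ is the posterior belief $\mathbf p_r$. Since the entries of $\mathbf z$ sum to one, every polynomial of degree at most two in $(\mathbf z,\mathbf p_1,\mathbf p_2)$ can be written as $\mathbf w'Q\mathbf w$. Since $\mathbb E\{\mathbf z\mathbf p_r'\}=\mathbb E\{\mathbf p_r\mathbf p_r'\}$, the cost is an affine function of

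$$
\Xi_\pi:=\mathbb E\left\{\begin{bmatrix}\mathbf p_1\\ \mathbf p_2\end{bmatrix}\begin{bmatrix}\mathbf p_1\\ \mathbf p_2\end{bmatrix}'\right\}. \tag{2}
$$

We denote the set of attainable matrices $\Xi_\pi$ by $\mathcal M(p_o)$.

An optimal rule always exists (see also [9]). Indeed, the attainable laws of $(\mathbf z,\mathbf p_1,\mathbf p_2)$ are exactly those under which $\mathbf z\sim p_o$ and $\mathbb E\{(\mathbf z-\mathbf p_r)h(\mathbf p_r)\}=0$ for both $r$ and all continuous $h$. Such a law is implemented by sending $\mathbf p_r$ to receiver $r$. These laws form a weakly compact set, on which the cost is continuous.

We consider two decision problems. In both, the input is a rational instance in belief form and a rational threshold $\theta$.

- The *exact problem* asks whether $\operatorname{val}(Q,p_o)\le\theta$.
- In the *gap problem*, the entries of $Q$ lie in $[-1,1]$ and a positive integer $N$ is also given. It is promised that $\operatorname{val}\le\theta$ or $\operatorname{val}\ge\theta+1/N$, and we must decide which holds.

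## III. Main Result

Our first theorem concerns the exact problem. Recall that a set is $\Pi_1$-complete if it is equivalent, under computable many-one reductions, to the complement of the halting problem.

**Theorem 1.** *There exist $n$ and an integer matrix $Q\in\mathbb Z^{3n\times3n}$, in belief form, such that $\operatorname{val}(Q,p_o)\ge0$ for every prior and the set of rational full-support priors with $\operatorname{val}(Q,p_o)=0$ is $\Pi_1$-complete. In particular, this set is undecidable. For some of its members, every optimal rule uses infinitely many signals.*

The second shows that much of the difficulty survives approximation.

**Theorem 2.** *Under polynomial-time reductions, the gap problem is PSPACE-complete when $N$ is written in unary, and EXPTIME-complete when $N$ is written in binary.*

Since $\mathrm P\ne\mathrm{EXPTIME}$, no algorithm approximates the value in time polynomial in the size of the instance and the number of digits requested. This conclusion needs no complexity assumption.

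The third theorem applies to every prior. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is.

**Theorem 3.** *For every full-support prior on $n\ge2$ states, neither the set $\mathcal M(p_o)$ nor the function $Q\mapsto\operatorname{val}(Q,p_o)$, in belief form, is semialgebraic.*

We first describe the embedding. We then apply it to the lattice $\mathbb Z^d$ to prove Theorem 1, and to the Boolean cube to prove Theorem 2. Theorem 3 is proved in Section V.

### A. Invariant Linear Programs as Persuasion Problems

An *invariant system* consists of the following data:

- a countable set $\mathcal X\subset\mathbb R^k$ of *addresses*, each satisfying $x[1]=1/k$ and $\max_l|x[l]|\le1/k$;
- finite sets $\mathcal I$ and $\mathcal J$, and rational numbers $a_{ij}$ with $A_j:=\sum_i|a_{ij}|>0$ for each $j\in\mathcal J$;
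- rational orthogonal matrices $O_{ij}$ with $O_{ij}\mathcal X=\mathcal X$, where $O_{ij}=I$ if $a_{ij}=0$;
- linear subspaces $H_j\subseteq\mathbb R^k$ such that the orthogonal projector $N_j$ onto $H_j^\perp$ is rational;
- a finite set $\mathcal B\subset\mathcal X\cap\mathbb Q^k$.

A *right-hand side* is a family of functions $b_i:\mathcal X\to\mathbb Q$ that vanish outside $\mathcal B$. A *solution* is a family of nonnegative summable functions $f_j$ on $\mathcal X$, with $f_j$ vanishing outside $H_j$, such that

$$
\sum_{j\in\mathcal J}a_{ij}f_j(O_{ij}'y)=b_i(y)\qquad\text{for all } i\in\mathcal I,\ y\in\mathcal X. \tag{3}
$$

The system is *cubical* if $\mathcal X$ consists of all the points $(1,\pm1,\dots,\pm1)/k$, and each $H_j$ is either $\mathbb R^k$ or one of the hyperplanes $\{x[l]=\pm x[1]\}$ with $l\ge2$.

We now build a persuasion problem from a system and a right-hand side.

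*States.* Let $\bar{\mathcal B}:=\mathcal B\cup(-\mathcal B)\cup\{0\}$. Enlarge $\mathcal J$ to $\bar{\mathcal J}$ by adding two *auxiliary* indices $j=(i,y,\pm)$ for each $i\in\mathcal I$ and $y\in\bar{\mathcal B}$. For such an index, put $a_{ij}=\pm1$ and let the rest of its column be zero. Its orthogonal matrices are all $I$, and $A_j=1$, $N_j=0$.

A state is a triple $(i,j,\xi)$ with $a_{ij}\neq0$. The *label* $\xi$ ranges over $\{\pm e_1,\dots,\pm e_k\}$ if $j\in\mathcal J$, and equals $y$ if $j=(i,y,\pm)$. Thus $\|\xi\|\le1$. We denote the random state by $(\mathbf i,\mathbf j,\boldsymbol\xi)$.

*Prior.* Extend the right-hand side to $-\mathcal X$ and to the origin by

$$
b_i(-y):=b_i(y),\qquad b_i(0):=2\sum_{j\in\mathcal J}a_{ij}-2\sum_{y\in\mathcal B}b_i(y). \tag{4}
$$

Set $\mu_j:=2$ for $j\in\mathcal J$, and $\mu_{(i,y,\pm)}:=1+\max\{\mp b_i(y),0\}$. Note that $\mu_{(i,y,+)}-\mu_{(i,y,-)}=-b_i(y)$. The prior is given by

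$$
\mathbb P\{\mathbf i=i,\mathbf j=j\}=\frac{|a_{ij}|\mu_j}{W},\qquad W:=\sum_{j\in\bar{\mathcal J}}A_j\mu_j, \tag{5}
$$

with the label uniform over its allowed values. This prior is rational and has full support.

*Cost.* The following quantities are linear functions of the first receiver's belief:

$$
\mathbf u_{ij}:=\mathbb P\{\mathbf i=i,\mathbf j=j\mid\mathbf s_1\},\qquad \mathbf u_j:=\sum_i\mathbf u_{ij},\qquad \mathbf x_j:=\mathbb E\{\boldsymbol\xi\,1_{\mathbf j=j}\mid\mathbf s_1\}.
$$

The following are linear functions of the second receiver's belief:

$$
\mathbf v_i:=\mathbb P\{\mathbf i=i\mid\mathbf s_2\},\qquad \mathbf y_i:=\mathbb E\{O_{\mathbf{ij}}\boldsymbol\xi\,1_{\mathbf i=i}\mid\mathbf s_2\},\qquad \mathbf d_i:=\mathbb E\{\operatorname{sgn}(a_{\mathbf{ij}})1_{\mathbf i=i}\mid\mathbf s_2\}.
$$

Put $\mathbf x:=\sum_j\mathbf x_j$ and $\mathbf y:=\sum_i\mathbf y_i$. With sums running over $i\in\mathcal I$ and $j\in\bar{\mathcal J}$, the sender's cost is the expectation of

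$$
\begin{aligned}
\mathbf F:={}&\|\mathbf x\|^2+\|\mathbf y\|^2-2\sum_{i,j}\mathbf y_i'O_{ij}\mathbf x_j+5(1-\mathbf u_{\mathbf j})+5(1-\mathbf v_{\mathbf i})\\
&+\sum_j\|N_j\mathbf x_j\|^2+\sum_{i,j}\Big(\mathbf u_{ij}-\frac{|a_{ij}|}{A_j}\mathbf u_j\Big)^2+\sum_i\mathbf d_i^2 .
\end{aligned} \tag{6}
$$

The term $\mathbf u_{\mathbf j}=\sum_j1_{\mathbf j=j}\mathbf u_j$ is bilinear in the state indicator and a belief, and so is $\mathbf v_{\mathbf i}$. Hence (6) has the form (1) with a rational $Q$. **Neither the state space nor $Q$ depends on the right-hand side $b$.**

The first line of (6) asks that the first receiver learn $\mathbf j$, that the second learn $\mathbf i$, and that their estimates satisfy $\mathbf y=O_{\mathbf{ij}}\mathbf x$. The second line has three further demands. The estimate $\mathbf x$ must lie in $H_{\mathbf j}$, each variable must enter the equations in the prescribed proportions, and the positive and negative terms of each equation must cancel.

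**Proposition 1.** *The cost (6) is nonnegative under every prior and every rule. Under the prior (5), the following statements hold.*

1. *If (3) has a solution with $\|f_j\|_1\le1$ for all $j$, then $\operatorname{val}=0$.*
2. *If a rule has cost zero, then (3) has a solution in which every $f_j$ is supported on the atoms of the law of $\mathbf x$.*
3. *Suppose that the system is cubical and $\operatorname{val}\le\varepsilon^2$, where $0\le\varepsilon\le1$. Then there are nonnegative functions $f_j$, vanishing outside $H_j$, such that for each $i$ the two sides of (3) differ by at most $12knW\varepsilon$ in $\ell^1(\mathcal X)$.*

*Proof.* See Appendix A. □

### B. Undecidability

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14] in the following form. There is an integer polynomial $U(t,\nu)$, with $\nu=(\nu_1,\dots,\nu_d)$, such that the Turing machine with index $t\in\mathbb N$ halts if and only if $U(t,\nu)=0$ for some $\nu\in\mathbb N^d$.

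*Proof of Theorem 1.* Let $P_t(\nu):=2U(t,\nu)^2-1$, and let $D$ bound its degree in each $\nu_l$ for all $t$. If machine $t$ does not halt, then $P_t\ge1$ on $\mathbb N^d$. Otherwise $P_t$ takes the value $-1$ there. Define $g_t:\mathbb Z^d\to\mathbb Q$ by

$$
g_t(\nu):=\frac{2^{-(\nu_1+\dots+\nu_d)}P_t(\nu)}{C_t}\quad\text{on }\mathbb N^d,\qquad g_t:=0\quad\text{elsewhere}.
$$

Here $C_t$ is a positive rational number large enough that $\|g_t\|_1\le1$. It can be computed from the coefficients of $P_t$, since the sums $\sum_{s\ge0}s^a2^{-s}$ are computable integers.

Let $(T_lg)(\nu):=g(\nu-e_l)$, and consider the operator

$$
\Lambda:=\prod_{l=1}^d\Big(1-\frac{T_l}2\Big)^{D+1}=\sum_{\alpha\in\{0,\dots,D+1\}^d}c_\alpha T^\alpha. \tag{7}
$$

All the $c_\alpha$ are nonzero rational numbers. Each factor is invertible on $\ell^1(\mathbb Z^d)$ by the Neumann series, and so $\Lambda$ is invertible.

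For $0\le a\le D$, the power series $\sum_{s\ge0}s^a(X/2)^s$ equals a polynomial of degree at most $a$ divided by $(1-X/2)^{a+1}$. Its product with $(1-X/2)^{D+1}$ is therefore a polynomial of degree at most $D$. It follows that $\Lambda g_t$ vanishes outside $\{0,\dots,D\}^d$. Its values are rational and computable from $t$.

Next we realize $\mathbb Z^d$ as a set of addresses. The rotation $R:=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}$ has infinite order, because its trace $6/5$ is not an algebraic integer. Let $k:=2d+1$ and

$$
x(\nu):=\tfrac1k\big(1,R^{\nu_1}e_1,\dots,R^{\nu_d}e_1\big),\qquad O_\alpha:=\operatorname{diag}(1,R^{\alpha_1},\dots,R^{\alpha_d}).
$$

The map $\nu\mapsto x(\nu)$ is injective, and $O_\alpha x(\nu)=x(\nu+\alpha)$. We identify $\mathbb Z^d$ with its image $\mathcal X$ and take $\mathcal B=\{0,\dots,D\}^d$.

Introduce one unknown function $f_\alpha$ for each $\alpha$ in (7), with $H_\alpha=\mathbb R^k$, and impose

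$$
f_\alpha-f_0=0\quad(\alpha\ne0),\qquad\sum_\alpha c_\alpha f_\alpha(O_\alpha'y)=(\Lambda g_t)(y). \tag{8}
$$

This is an invariant system in which only the right-hand side depends on $t$. The embedding therefore gives a fixed state space, a fixed $Q$, and a prior computable from $t$. We scale $Q$ to have integer entries.

Since $\Lambda$ is invertible, the only summable real functions that satisfy (8) are $f_\alpha=g_t$. They are nonnegative exactly when machine $t$ does not halt. By parts 1 and 2 of Proposition 1, this happens exactly when $\operatorname{val}=0$. In that case $g_t$ has infinite support, so part 2 shows that $\mathbf x$ has infinitely many atoms under every optimal rule.

Finally, the value can be approximated to any accuracy, by Proposition 3 below. The priors with positive value are therefore recursively enumerable, which gives $\Pi_1$-completeness. □

### C. Complexity of Approximation

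A *coin system* on $K$ bits consists of a 3-CNF formula $\varphi$ and a list of pairs $(l,S)$, where $S\subset\{1,\dots,K\}$ and $l$ is a bit position outside $S$. A distribution of $\boldsymbol\beta\in\{0,1\}^K$ is *$\delta$-valid* if two conditions hold:

- The formula $\varphi$ fails with probability at most $\delta$.
- For each listed pair, the law of $(\boldsymbol\beta_S,\boldsymbol\beta_l)$ is within total variation distance $\delta$ of the law of $\boldsymbol\beta_S$ followed by an independent fair bit.

**Proposition 2.** *Given a coin system and a positive integer $1/\delta$, consider the problem of distinguishing systems that have a $0$-valid distribution from systems that have no $\delta$-valid distribution. It is PSPACE-hard when $1/\delta$ is in unary, and EXPTIME-hard when $1/\delta$ is in binary.*

*Proof.* See Appendix B. □

**Proposition 3.** *Given a rational instance in belief form, with the entries of $Q$ in $[-1,1]$, one can compute a rational number in $[\operatorname{val},\operatorname{val}+1/N)$. This can be done in time exponential in a polynomial of the instance size and $\log N$. It can also be done in space polynomial in the instance size and $N$.*

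*Proof.* See Appendix C. □

*Proof of Theorem 2.* Proposition 3 gives both upper bounds. For the lower bounds, we convert a coin system into a cubical system.

Let $k=K+1$, and identify $\beta\in\{0,1\}^K$ with $(1,(-1)^{\beta_1},\dots,(-1)^{\beta_K})/k$. The flip $\tau_l$ of bit $l$ is then a diagonal orthogonal map. The half-cube on which a literal is true is cut out by one of the permitted hyperplanes.

On functions, let $M_l:=(1+\tau_l)/2$ and $M_C:=\prod_{l\in C}M_l$. The operator $M_C$ replaces the bits in $C$ by independent fair bits, and it is an $\ell^1$ contraction. Let $\chi$ be the unit mass at the all-zero string. We impose the following equations on an unknown $\sigma\ge0$:

$$
\begin{aligned}
M_{\{1,\dots,K\}}\sigma&=M_{\{1,\dots,K\}}\chi,\\
M_C\sigma&=M_lM_C\sigma&&\text{for each pair }(l,S),\text{ where }C=(S\cup\{l\})^c,\\
\sigma&=g_1+g_2+g_3&&\text{for each clause}.
\end{aligned} \tag{9}
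$$

In the last line, each clause has its own nonnegative unknowns $g_1,g_2,g_3$, restricted to the half-cubes of its three literals. The three lines say that $\sigma$ has mass one, that the listed bits are fair and independent as required, and that $\sigma$ is supported on satisfying assignments.

To reach the form (3), we make $\chi$ an unknown that is fixed by one equation. We implement each averaging step $g^+=M_lg$ with two new unknowns and the two equations

$$
\tilde g-g=0,\qquad g^+-\tfrac12g-\tfrac12\tau_l\tilde g=0.
$$

The resulting system has polynomially many equations. Each has at most four terms, with coefficients in $\{\pm\frac12,\pm1\}$, and $\mathcal B$ is a single point. Hence the persuasion problem can be constructed in polynomial time, and $n$, $W$, and the entries of $Q$ are polynomially bounded.

If a $0$-valid distribution exists, it yields a solution in which every unknown has mass at most one. Thus $\operatorname{val}=0$.

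Conversely, let $\kappa$ be the number of clauses, and set

$$
\eta:=\frac{\delta}{8K+4+2\kappa},\qquad\varepsilon:=\frac{\eta}{12knW}.
$$

Suppose that $\operatorname{val}\le\varepsilon^2$. By part 3 of Proposition 1, all the equations can be satisfied within $\eta$ in $\ell^1$. Each averaging step adds at most $2\eta$ to the error. The first two lines of (9) therefore hold within $(4K+2)\eta\le\delta/2$, and the third holds within $\eta$.

In particular, $\|\sigma\|_1\ge1/2$. Under $\sigma/\|\sigma\|_1$, each listed total variation distance is at most $\delta/2$, and $\varphi$ fails with probability at most $2\kappa\eta\le\delta$. This distribution is $\delta$-valid.

Thus $\operatorname{val}>\varepsilon^2$ whenever no $\delta$-valid distribution exists. After dividing $Q$ by its largest absolute entry, we obtain a gap instance with $\theta=0$ and with $N$ polynomial in $1/\delta$ and the size of the coin system. Proposition 2 completes the proof. □

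*Example (Deception, continued).* In belief form, the positive definite quadratic form

$$
\|\mathbf z\|^2+\sum_{r=1}^2\big(\|\mathbf z-\mathbf p_r\|^2+\|\mathbf p_r\|^2\big)
$$

has expectation $3$ under every rule. Adding a large multiple of it makes any cost positive definite and shifts the value by a known constant. A rational positive definite form is a sum of squares of rational linear forms. The exact problem is therefore undecidable already for one fixed deception cost and one fixed threshold. □

## IV. Consequences for Other Problem Formulations

### A. The Completely Positive Program for One Receiver

With one receiver, the attainable matrices $\mathbb E\{\mathbf p_1\mathbf p_1'\}$ are the completely positive matrices with row sums $p_o$ [3]. The following elementary benchmark shows that the difficulty in Theorems 1 and 2 comes from the second receiver.

**Proposition 4.** *With one receiver, the exact problem is decidable, and the gap problem is NP-complete for both encodings of $N$.*

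*Proof.* See Appendix D. □

### B. Conic Programs for Two Receivers

By the Tarski–Seidenberg theorem [23], every set defined by a first-order formula over the ordered field of real numbers is semialgebraic. Moreover, first-order sentences with rational coefficients are decidable. The semi-definite and copositive cones are defined by such formulas. So is the completely positive cone, because Carathéodory's theorem bounds the number of terms in a factorization. Theorems 3 and 1 therefore give, respectively, the two parts of the following corollary.

**Corollary 1.** *Consider programs over finite products of polyhedral, semi-definite, copositive, and completely positive cones.*

1. *For no full-support prior with $n\ge2$ is $\mathcal M(p_o)$ a linear image of the feasible set of such a program, whatever its size and real coefficients.*
2. *No algorithm converts every rational two-receiver instance into such a program with rational data and the same optimal value, even if the size of the program may depend on the whole instance.*

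### C. The Infinite-Dimensional Dual

In [9], the sender's problem is shown to have the following dual, which we write for cost minimization. Let $c(\omega,p_1,p_2)$ be the integrand of (1) at the state $e_\omega$. The dual maximizes $p_o'V$ over $V\in\mathbb R^n$ and continuous maps $\phi_1,\phi_2$ from the simplex to $\mathbb R^n$, subject to

$$
V[\omega]+\phi_1(p_1)[\omega]+\phi_2(p_2)[\omega]\le c(\omega,p_1,p_2),\qquad p'\phi_r(p)=0, \tag{10}
$$

for all arguments. Suppose that $\phi_1$ and $\phi_2$ are restricted to a fixed semialgebraic family with finitely many parameters, such as polynomials of bounded degree. The optimal value of (10) is then a semialgebraic function of $Q$. By Theorem 3, the restriction is strictly suboptimal for some quadratic cost, even with a binary state. This confirms, for semialgebraic families, the suggestion in [9] that the dual variables have no simple parametric form.

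## V. An Illustrative Example

A prosecutor briefs two judges separately. Let $G$ be the event that the defendant is guilty, with prior probability $\rho\in(0,1)$. Let $\mathbf a_r:=\mathbb P\{G\mid\mathbf s_r\}$ be the assessment of judge $r$. For a real number $\alpha\ge1$, put $\gamma:=(\alpha+1)/(\rho(1-\rho))$ and consider the deception cost

$$
\mathbb E\Big\{\big(\alpha(\mathbf a_1-\rho)+\gamma(\mathbf a_2-\rho)-(1_G-\rho)\big)^2\Big\}. \tag{11}
$$

The prosecutor wants a prescribed combination of the two assessments to reveal the truth exactly.

**Claim 1.** *The minimum of (11) is zero if and only if $\alpha$ is an integer.*

*Proof.* Suppose that a rule has cost zero, and put $\mathbf t:=\alpha\mathbf a_1-1_G$. Then

$$
\mathbf a_2=a(\mathbf t),\qquad\text{where}\quad a(t):=\rho+\frac{(\alpha-1)\rho-t}{\gamma}. \tag{12}
$$

For $t\in[-1,\alpha]$ we have $|a(t)-\rho|\le\rho(1-\rho)$, so $0<a(t)<1$. Since $\mathbf t$ and $\mathbf a_2$ determine each other, $\mathbb P\{G\mid\mathbf t\}=a(\mathbf t)$. Hence $\mathbf t$ has the same compact support $S$ conditionally on $G$ and on $G^c$.

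Consequently, $\alpha\mathbf a_1$ has support $S$ given $G^c$ and support $S+1$ given $G$. Both lie in $[0,\alpha]$, so $S\subseteq[0,\alpha-1]$. Since $\mathbb P\{G\mid\mathbf a_1\}=\mathbf a_1$, the two supports agree away from the endpoints:

$$
S\cap(0,\alpha)=(S+1)\cap(0,\alpha).
$$

The least point of $S$ is not in $S+1$, so it equals $0$. If $t\in S$ and $t<\alpha-1$, then $t+1\in S$. Therefore $\lceil\alpha-1\rceil\in S\subseteq[0,\alpha-1]$, and $\alpha$ is an integer.

Conversely, let $\alpha$ be an integer. Choose positive numbers $m_0,\dots,m_{\alpha-1}$ with sum one such that

$$
(\alpha-t)\,m_{t-1}\,a(t-1)=t\,m_t\,(1-a(t)),\qquad1\le t\le\alpha-1. \tag{13}
$$

Draw $\mathbf t$ with probabilities $m_t$, and let $G$ occur with conditional probability $a(\mathbf t)$. Send $\mathbf s_1=\mathbf t+1_G$ and $\mathbf s_2=\mathbf t$. Then $\mathbf a_2=a(\mathbf t)$, and (13) gives $\mathbf a_1=\mathbf s_1/\alpha$. The expression inside the square in (11) thus vanishes.

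Taking its expectation gives $(\alpha+\gamma-1)(\mathbb P\{G\}-\rho)=0$. The construction therefore has the correct prior and defines a signaling rule. □

Table II shows this rule for $\rho=1/2$ and $\alpha=2$, where $\gamma=12$. Consecutive rows look identical to one of the judges. The rows form a chain that can end only where the first judge is certain, and this forces $\alpha$ to be an integer.

**Table II.** A rule of cost zero for $\rho=1/2$ and $\alpha=2$.

| Defendant | $\mathbf s_1$ | $\mathbf s_2$ | Probability | $\mathbf a_1$ | $\mathbf a_2$ |
|---|---|---|---|---|---|
| Innocent | 0 | 0 | 11/48 | 0 | 13/24 |
| Guilty | 1 | 0 | 13/48 | 1/2 | 13/24 |
| Innocent | 1 | 1 | 13/48 | 1/2 | 11/24 |
| Guilty | 2 | 1 | 11/48 | 1 | 11/24 |

*Proof of Theorem 3.* Take $G=\{\mathbf z=e_1\}$. The cost (11) has a matrix $Q_\alpha$ whose entries are polynomials in $\alpha$. By Claim 1,

$$
\{\alpha\ge1:\operatorname{val}(Q_\alpha,p_o)=0\}=\{1,2,3,\dots\}.
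$$

A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals, so $\operatorname{val}(\cdot,p_o)$ is not semialgebraic. If $\mathcal M(p_o)$ were semialgebraic, the Tarski–Seidenberg theorem would make $\operatorname{val}(\cdot,p_o)$ semialgebraic as well. □

## VI. Concluding Remarks

We have determined the complexity of privately persuading two least-squares receivers under a quadratic cost and a finite prior. The exact problem is undecidable. For normalized costs, it is EXPTIME-complete at exponentially small additive error and PSPACE-complete at polynomially small additive error. The cause is that a posterior belief over finitely many states can store an unbounded amount of data, while Bayes' rule for two receivers imposes linear equations on the probabilities of those data. General methods for this problem must therefore be approximate, and efficient ones will have to use additional structure.

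The game in Theorem 1 is large, since its size depends on a universal Diophantine polynomial. We have not determined the least number of states for which the exact problem is undecidable. In particular, Theorem 3 leaves open whether it is decidable for a binary state. The complexity at constant additive error is also not settled here.

## Appendix A: Proof of Proposition 1

**Nonnegativity.** Since $\|\boldsymbol\xi\|\le1$, we have $\|\mathbf x_j\|\le\mathbf u_j$ and $\|\mathbf y_i\|\le\mathbf v_i$. Expanding $\mathbf x$ and $\mathbf y$ gives

$$
\Big|\mathbf y'O_{\mathbf{ij}}\mathbf x-\sum_{i,j}\mathbf y_i'O_{ij}\mathbf x_j\Big|\le2\sum_{(i,j)\ne(\mathbf i,\mathbf j)}\mathbf v_i\mathbf u_j=2(1-\mathbf v_{\mathbf i}\mathbf u_{\mathbf j})\le2(1-\mathbf u_{\mathbf j})+2(1-\mathbf v_{\mathbf i}).
$$

The first line of (6) is therefore at least

$$
\|O_{\mathbf{ij}}\mathbf x-\mathbf y\|^2+(1-\mathbf u_{\mathbf j})+(1-\mathbf v_{\mathbf i}). \tag{14}
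$$

The second line is a sum of squares, so $\mathbf F\ge0$.

**Part 1.** The sets $\mathcal X$, $-\mathcal X$, and $\{0\}$ are disjoint, and their union $\bar{\mathcal X}$ is preserved by every $O_{ij}$. Extend the solution to $\bar{\mathcal X}$ by

$$
f_j(-x):=f_j(x),\qquad f_j(0):=2-2\sum_{x\in\mathcal X}f_j(x).
$$

For an auxiliary index $j=(i,y,\pm)$, let $f_j$ put mass $\mu_j$ at $y$. Every $f_j$ is now nonnegative, has total mass $\mu_j$, and is supported on $\ker N_j$. Moreover,

$$
\sum_{j\in\bar{\mathcal J}}a_{ij}f_j(O_{ij}'y)=0\qquad\text{for all }i\in\mathcal I,\ y\in\bar{\mathcal X}. \tag{15}
$$

Indeed, the auxiliary indices contribute $-b_i(y)$. For $y\ne0$, the other indices contribute $b_i(y)$ by (3). For $y=0$, they contribute $b_i(0)$, as we see by summing (3) over $\mathcal X$ and using (4).

Draw a triple $(i,j,x)$ with probability $|a_{ij}|f_j(x)/W$. If $j$ is auxiliary, let the label be $x$. If $j\in\mathcal J$, let the label be $\pm e_l$ with probability $(1\pm kx[l])/(2k)$. In both cases the label has conditional mean $x$. For $j\in\mathcal J$ the function $f_j$ is even, so the label is uniform given $(i,j)$. The state therefore has the prior (5).

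Send $(j,x)$ to the first receiver and $(i,O_{ij}x)$ to the second. Then $\mathbf u_{\mathbf j}=\mathbf v_{\mathbf i}=1$, $\mathbf x=\mathbf x_{\mathbf j}=x$, and $\mathbf y=\mathbf y_{\mathbf i}=O_{ij}x$, while all the other $\mathbf x_j$ and $\mathbf y_i$ vanish. Hence the first line of (6) is zero.

In the second line, $N_jx=0$, and the conditional probability of $i$ given $(j,x)$ is $|a_{ij}|/A_j$. Given the signal $(i,y)$, the quantity $\mathbf d_i$ is a multiple of the left side of (15). Thus $\mathbf F=0$.

**Estimates for parts 2 and 3.** Take any rule with $\mathbb E\{\mathbf F\}\le\varepsilon^2$, where $0\le\varepsilon\le1$. Each term of (14), and each sum in the second line of (6), has expectation at most $\varepsilon^2$. Define measures on $\mathbb R^k$ by

$$
\lambda_j(C):=\frac W{A_j}\,\mathbb P\{\mathbf j=j,\ \mathbf x\in C\},\qquad j\in\bar{\mathcal J}.
$$

The total mass of $\lambda_j$ is $\mu_j$. Fix $i$ and an $L$-Lipschitz function $h:\mathbb R^k\to[-1,1]$. Since $\mathbf x$ is a function of $\mathbf s_1$,

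$$
\frac1W\sum_{j\in\bar{\mathcal J}}a_{ij}\int h(O_{ij}x)\,\lambda_j(dx)=\sum_{j\in\bar{\mathcal J}}\operatorname{sgn}(a_{ij})\,\mathbb E\Big\{\frac{|a_{ij}|}{A_j}\mathbf u_j\,h(O_{ij}\mathbf x)\Big\}.
$$

We bound the right side in three steps.

- Replace $|a_{ij}|\mathbf u_j/A_j$ by $\mathbf u_{ij}$. This changes the expression by at most $|\bar{\mathcal J}|\varepsilon\le n\varepsilon$, and turns it into $\mathbb E\{\operatorname{sgn}(a_{\mathbf{ij}})1_{\mathbf i=i}\,h(O_{\mathbf{ij}}\mathbf x)\}$.
- Replace $O_{\mathbf{ij}}\mathbf x$ by $\mathbf y$. This changes it by at most $L\varepsilon$.
- Since $\mathbf y$ is a function of $\mathbf s_2$, the result is $\mathbb E\{\mathbf d_ih(\mathbf y)\}$. Its absolute value is at most $\varepsilon$.

Now consider an auxiliary index $j=(i,y,\pm)$. Its label is $y$, so $\|\mathbf x-y\|\le2(1-\mathbf u_j)$. Replacing $\int h\,d\lambda_j$ by $\mu_jh(y)$ for all such indices causes a total error of at most $2WL\,\mathbb E\{1-\mathbf u_{\mathbf j}\}\le2WL\varepsilon$. We obtain

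$$
\Big|\sum_{j\in\mathcal J}a_{ij}\int h(O_{ij}x)\,\lambda_j(dx)-\sum_{y\in\bar{\mathcal B}}b_i(y)h(y)\Big|\le W(n+3L+1)\varepsilon. \tag{16}
$$

Also, $\|N_j\mathbf x\|\le\|N_j\mathbf x_j\|+1-\mathbf u_j$, which gives

$$
\int\|N_jx\|\,\lambda_j(dx)\le\frac{2W\varepsilon}{A_j}. \tag{17}
$$

**Part 2.** Let $\varepsilon=0$. Bounded Lipschitz functions determine finite signed measures, so (16) becomes an equality of measures. Evaluating it on the singletons of $\mathcal X$ shows that $f_j(x):=\lambda_j(\{x\})$ satisfies (3). These functions are nonnegative, summable, and supported on atoms of the law of $\mathbf x$. By (17), they vanish outside $H_j$.

**Part 3.** Apply the estimates to an optimal rule. For $y\in\mathcal X$, define

$$
h_y(x):=\max\{0,\,1-2k\|x-y\|\},\qquad g_j(y):=\int h_y\,d\lambda_j.
$$

The functions $h_y$ have disjoint supports, and $h_y$ vanishes on $\bar{\mathcal X}\setminus\{y\}$. By orthogonality, $h_y(O_{ij}x)=h_{O_{ij}'y}(x)$. Every signed sum $\sum_y\pm h_y$ is bounded by one and is $2k$-Lipschitz. Choosing the signs to match the residuals, we find from (16) that the $g_j$ satisfy each equation of (3) within $W(n+6k+1)\varepsilon$ in $\ell^1$.

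If $y\in\mathcal X\setminus H_j$, then $\|N_jy\|=\sqrt2/k$. Hence $\|N_jx\|\ge1/(2k)$ on the support of $h_y$. By (17), the mass of $g_j$ outside $H_j$ is at most $4kW\varepsilon/A_j$.

Let $f_j$ be $g_j$ with that mass removed. Since $|a_{ij}|\le A_j$, each residual grows by at most $4knW\varepsilon$. The total is at most $W(n+6k+1+4kn)\varepsilon\le12knW\varepsilon$. □

## Appendix B: Proof of Proposition 2

Both parts use the standard encoding of a polynomial-time predicate by a 3-CNF formula with additional bits. A string satisfies the predicate if and only if it has an extension that satisfies the formula.

**Part i) PSPACE.** Every language in PSPACE has an interactive proof of polynomial length in which the verifier sends independent fair bits and then applies a polynomial-time predicate to the transcript [17]. On inputs in the language, some prover is accepted with probability one. On other inputs, every prover is accepted with probability at most $1/2$.

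Number the $K_0$ transcript bits in the order in which they are sent. Let $\varphi$ encode acceptance, and list the pair $(l,\{1,\dots,l-1\})$ for each position $l$ at which the verifier speaks. On inputs in the language, the honest transcript with a satisfying extension is $0$-valid.

Suppose that $\sigma$ is $\delta$-valid. Consider the prover who draws each of his bits from its conditional law under $\sigma$, given the preceding transcript. Compare the law of the first $l$ bits of this interaction with their law under $\sigma$. The total variation distance does not grow at a prover position, and it grows by at most $\delta$ at a verifier position.

This prover is therefore accepted with probability at least $1-(K_0+1)\delta$. For $\delta=1/(4K_0+4)$, the input must be in the language.

**Part ii) EXPTIME.** We use the following theorem of Kalai, Raz, and Rothblum [18]. Every language in EXPTIME has a one-round proof system with polynomially many provers and a polynomial-time verifier. On inputs in the language, non-communicating provers are accepted with probability one. On other inputs, every no-signaling strategy is accepted with probability at most $1/2$.

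Here a strategy assigns a distribution of answers to every tuple of questions. It is *no-signaling* if the joint law of the answers of any set of provers depends only on the questions to that set. By padding, we take all questions and answers to be bit strings of fixed lengths.

Write $q_0$ for the verifier's coins, and regard it as the question to an extra prover whose answer is empty. The coin system has $K_0$ main bits, which represent $q_0$, a tuple $q$ of questions, and a tuple of answers. Call an assignment of these bits *bad* if $q$ is the tuple generated by $q_0$ and the verifier rejects the answers. Let $\varphi$ encode the predicate of not being bad.

For each prover, including the extra one, and each bit $l$ of his question, list the pair $(l,S)$. The set $S$ contains all main bits except $l$ and that prover's answer.

On inputs in the language, draw $q_0$ and $q$ independently and uniformly, and let the honest provers answer. With a satisfying extension, this distribution is $0$-valid.

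Conversely, let $\sigma_0$ be the law of the main bits under a $\delta$-valid distribution. Its Fourier coefficients are $\hat\sigma_0(T):=\mathbb E\{(-1)^{\sum_{l\in T}\boldsymbol\beta_l}\}$. Call $T$ *forbidden* if, for some prover, it contains a bit of his question and no bit of his answer. The listed pairs give $|\hat\sigma_0(T)|\le2\delta$ for every forbidden $T$.

Let $\sigma_1$ be obtained by setting all forbidden coefficients to zero. It has total mass one, and Fourier inversion gives $|\sigma_1-\sigma_0|\le2\delta$ pointwise. Hence

$$
\sigma_2:=\frac{\sigma_1+2\delta}{1+2^{K_0+1}\delta}
$$

is a probability distribution. Its forbidden coefficients vanish, and $\sigma_2\le\sigma_0+4\delta$ pointwise.

Under $\sigma_2$, the pair $(q_0,q)$ is uniform, because every nonempty set of question bits is forbidden. For any set of provers, consider the joint mass function of their answers and all the questions. Its Fourier expansion involves no question to a prover outside the set. The conditional law of the answers is therefore a no-signaling strategy that does not depend on $q_0$.

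If the input is not in the language, it follows that $\sigma_2$ gives the bad assignments probability at least $2^{-K_0-1}$. On the other hand, this probability is at most $\delta+2^{K_0+2}\delta\le2^{K_0+3}\delta$. These bounds are incompatible for $\delta=2^{-2K_0-5}$. □

## Appendix C: Proof of Proposition 3

Since $\|\mathbf w\|_1=3$, the integrand $c(\omega,p_1,p_2)$ of (1) is bounded by $9$ in absolute value and is $6$-Lipschitz in $(p_1,p_2)$ for the $\ell^1$ norm.

Let $M:=100nN$, and let $\mathcal G$ be the set of beliefs whose entries are multiples of $1/M$. Then $|\mathcal G|\le(M+1)^n$, and every belief is within $n/M$ of $\mathcal G$ in $\ell^1$. For maps $h_1,h_2:\mathcal G\to[-1,1]^n$, put

$$
\ell_h(\omega,g_1,g_2):=c(\omega,g_1,g_2)+6\sum_{r=1}^2h_r(g_r)'(e_\omega-g_r).
$$

We have $|\ell_h|\le33$. For a rule $\pi$ with signals $(\mathbf g_1,\mathbf g_2)\in\mathcal G^2$, define

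$$
\Phi(\pi):=\max_h\mathbb E_\pi\{\ell_h\}=\mathbb E\{c(\boldsymbol\omega,\mathbf g_1,\mathbf g_2)\}+6\sum_{r=1}^2\mathbb E\big\{\|\mathbb E\{\mathbf z\mid\mathbf g_r\}-\mathbf g_r\|_1\big\}.
$$

The Lipschitz bound gives $\Phi(\pi)\ge c_S(\pi)\ge\operatorname{val}$.

In the other direction, round each belief $\mathbf p_r$ of an optimal rule to a grid point $\mathbf g_r$. Then $\mathbb E\{\mathbf z\mid\mathbf g_r\}-\mathbf g_r=\mathbb E\{\mathbf p_r-\mathbf g_r\mid\mathbf g_r\}$, which has $\ell^1$ norm at most $n/M$. Therefore

$$
\operatorname{val}\le\min_\pi\Phi(\pi)\le\operatorname{val}+\frac{24n}M=\operatorname{val}+\frac{0.24}N. \tag{18}
$$

The function $\Phi$ is a linear function of $\pi$ plus a sum of absolute values of linear functions. Minimizing it is an LP with $O(n|\mathcal G|^2)$ variables and constraints, which proves the time bound.

For the space bound, let $\zeta:=1/(200N)$ and $T:=\lceil2n\log_2(M+1)\rceil/\zeta^2$. For $t=1,\dots,T$, define

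$$
\pi_t(g_1,g_2\mid\omega)\ \propto\ \prod_{s<t}\Big(1-\frac{\zeta}{33}\,\ell_{h^s}(\omega,g_1,g_2)\Big).
$$

Here $h^t_r(g)[\omega]$ is the sign of $\mathbb E_{\pi_t}\{(\mathbf z-g)[\omega]\,1_{\mathbf g_r=g}\}$, so that $h^t$ attains the maximum in $\Phi(\pi_t)$.

The multiplicative-weights bound [21, Theorem 2.1] states that, for losses in $[-1,1]$ and $E$ alternatives, this update has average regret at most $\zeta+(\ln E)/(\zeta T)$. We apply it for each state, with $E=|\mathcal G|^2$, and average over the prior. This gives

$$
\min_t\Phi(\pi_t)\le\min_\pi\Phi(\pi)+66\zeta.
$$

By (18), the number $\min_t\Phi(\pi_t)$ lies in $[\operatorname{val},\operatorname{val}+0.57/N]$.

It remains to compute this number without storing the rules. In what follows, "polynomial" refers to the instance size and $N$. The unnormalized weights at step $t$ have a common denominator of polynomial length. Their sums over $\mathcal G^2$ also have polynomial length, and there are only $n$ normalizing constants.

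Hence $\Phi(\pi_t)$, and any single entry of $h^t$, can be evaluated exactly in polynomial space by enumerating $\mathcal G^2$, given the entries of $h^s$ for $s<t$. We recompute those entries recursively whenever they are needed. The recursion has depth at most $T$, so the total space is polynomial. □

## Appendix D: Proof of Proposition 4

With one receiver, the cost is a constant plus $\mathbb E\{\mathbf p_1'V\mathbf p_1\}$, where the entries of $V$ lie in $[-3,3]$ if $Q$ is normalized. By Carathéodory's theorem, some optimal rule uses at most $n+1$ signals. The exact problem is then a first-order sentence over the reals, and so it is decidable.

In terms of the vectors $v_s:=(p_o[\omega]\pi(s\mid\omega))_\omega$, the variable part of the cost is $\sum_sv_s'Vv_s/\|v_s\|_1$. Each summand is $9$-Lipschitz in $\ell^1$ on the nonnegative orthant. Rounding an optimal rule to multiples of $1/(10(n+1)N)$ changes its cost by at most $0.9/N$. A rounded rule of cost less than $\theta+1/N$ is thus a short certificate, and the gap problem is in NP.

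For hardness, take a graph on $h\ge2$ vertices. Let the states be the pairs (vertex, color), with three colors, under the uniform prior. Two distinct states *conflict* if they have the same vertex, or if they have the same color and adjacent vertices. Let $A$ be the adjacency matrix of the conflict graph, and use the cost $\mathbb E\{\mathbf p_1'(I+A)\mathbf p_1\}$.

The Motzkin–Straus theorem [22] states that the minimum of $p'(I+A)p$ over the simplex is the reciprocal of the independence number. If the original graph is not 3-colorable, that number is at most $h-1$. Then $\operatorname{val}\ge1/(h-1)\ge1/h+1/h^2$.

If the graph is 3-colorable, the three cyclic shifts of a coloring partition the states into independent sets of size $h$. Revealing the cell of this partition costs $1/h$. Thus 3-colorability reduces to the gap problem with $\theta=1/h$ and $N=h^2$. □

## References

[1] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

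[2] W. Tamura, "Bayesian persuasion with quadratic preferences," SSRN 1987877, 2018.

[3] M. O. Sayin and T. Başar, "Bayesian persuasion with state-dependent quadratic cost measures," arXiv:1907.09070.

[4] A. P. Dawid, M. H. DeGroot, and J. Mortera, "Coherent combination of experts' opinions," *Test*, vol. 4, 1995.

[5] K. Burdzy and J. Pitman, "Bounds on the probability of radically different opinions," *Electronic Communications in Probability*, vol. 25, 2020.

[6] I. Arieli, Y. Babichenko, F. Sandomirskiy, and O. Tamuz, "Feasible joint posterior beliefs," *Journal of Political Economy*, vol. 129, 2021.

[7] S. Cichomski and A. Osękowski, "On the existence of extreme coherent distributions with no atoms," *Journal of Theoretical Probability*, 2025.

[8] A. Smolin and T. Yamashita, "Information design in concave games," in *Proc. ACM Conference on Economics and Computation*, 2022.

[9] I. Arieli, Y. Babichenko, and F. Sandomirskiy, "Feasible conditional belief distributions," arXiv:2307.07672.

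[10] D. Bergemann and S. Morris, "Information design: A unified perspective," *Journal of Economic Literature*, vol. 57, 2019.

[11] S. Dughmi and H. Xu, "Algorithmic Bayesian persuasion," in *Proc. ACM Symposium on Theory of Computing*, 2016.

[12] Y. Babichenko and S. Barman, "Computational aspects of private Bayesian persuasion," arXiv:1603.01444.

[13] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *American Economic Review*, vol. 79, 1989.

[14] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[15] A. Salomaa and M. Soittola, *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.

[16] H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *Journal of the American Mathematical Society*, vol. 24, 2011.

[17] A. Shamir, "IP = PSPACE," *Journal of the ACM*, vol. 39, 1992.

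[18] Y. T. Kalai, R. Raz, and R. D. Rothblum, "How to delegate computations: The power of no-signaling proofs," in *Proc. ACM Symposium on Theory of Computing*, 2014. Full version: IACR ePrint 2013/862.

[19] Y. T. Kalai, R. Raz, and O. Regev, "On the space complexity of linear programming with preprocessing," in *Proc. Innovations in Theoretical Computer Science*, 2016.

[20] T. Ito, "Polynomial-space approximation of no-signaling provers," in *Proc. International Colloquium on Automata, Languages and Programming*, 2010.

[21] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

[22] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, 1965.

[23] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
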